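# Performance Guarantees for Autoregressive Sequence Models: A Short Proof from a Single Regeneration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mittal, Zheng, Dong, and Namkoong (2025) bound the Wasserstein error of a long-run performance measure estimated from a learned sequence model. Their bound is the sum of a Kullback–Leibler term and a term of order $t^{-1/2}$, where $t$ is the prediction horizon, and its proof rests on one-dependent cycles and renewal theory. We give a short proof that uses only the first regeneration time. Shifting the path by that time bounds the bias, and expanding a square turns this into a mean-square bound. The proof needs fewer hypotheses and gives explicit constants. We also show that the original statement can fail as $t\downarrow0$ for unbounded performance functions. We prove it for all $t>0$ in every case where it is true, and for $t$ bounded away from zero in all cases.

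**Key words:** Autoregressive sequence models, Harris recurrence, Shift-coupling, Time averages

## 1. Introduction

A sequence model trained on event data can serve as a simulator of a service system. Mittal et al. (2025) study its accuracy when the system and the model are mixtures of the same Markov laws $P_\theta$, with mixing measures $\mu$ and $\widehat\mu$. Their main result, Theorem 1, compares a simulated time average $f(\widehat X_{0:t})$ with the true long-run average $f(\theta)$, where $\theta\sim\mu$. It asserts that

$$
W\big(f(\widehat X_{0:t}),f(\theta)\big)\le c_1\sqrt{\mathrm{KL}(\mu\|\widehat\mu)}+\frac{c_2}{\sqrt t} \tag{1}
$$

for all $t>0$, with finite constants independent of $t$.

The first term comes from Pinsker's inequality. The work lies in the second, which requires a rate in the ergodic theorem that is uniform in $\theta$. The original proof cuts the path into one-dependent, identically distributed cycles. It then estimates four terms: an initial segment, a sum over a random number of cycles, a residual reward, and an age. The last two are handled through the renewal measure, and a second decomposition gives the strong law.

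We show that no cycle decomposition is needed. Our contributions are the following.

**A short proof.** We compare the path with its own shift by the first regeneration time. The resulting pathwise identity shows that the starting state affects the expected cumulative reward by at most a constant. The Markov property at deterministic times then gives the rate. We use no renewal theory, martingale inequality, or ergodic theorem.

**Fewer hypotheses.** We drop all the assumptions on complete cycles, including the second-moment assumptions. We also drop the separability of the family and the assumed bound on the range of $f(\theta)$. The ergodic estimate is obtained in $L^2$ rather than $L^1$.

**The exact range of validity.** As printed, the claim "for all $t>0$" is false in general. We prove a bound for every $t>0$ that has the form (1) beyond a fixed threshold. Below the threshold it yields (1) whenever any finite constants can satisfy (1).

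Section 2 discusses earlier work, Section 3 gives the setting, Section 4 states the results, and Section 5 concludes. The full proof is in Appendices A.1 and A.2.

We write $W$ for the Wasserstein-1 distance between the laws of two real random variables, and $\pi(h)=\int h\,d\pi$. We use two standard facts. First, $W=\int|F-G|\,dy$, where $F$ and $G$ are the two distribution functions. Second, Pinsker's inequality states that $\sup_A|\mu(A)-\widehat\mu(A)|\le\sqrt{\mathrm{KL}(\mu\|\widehat\mu)/2}$. We take $\mathrm{KL}(\mu\|\widehat\mu)$ to be finite, since otherwise (1) is trivial.

## 2. Related Work

The only earlier proof of (1) known to us is that of Mittal et al. (2025). We keep their reduction to a fixed $\theta$ by the triangle inequality and Pinsker's inequality, and replace their ergodic estimate. Their derivation of that estimate also needs repair in two places. It conditions on the number $N(t)$ of completed cycles as though it were independent of the cycle rewards. It also bounds $\mathbb E N(t)$ by $t$ divided by the mean cycle length, which fails for general renewal processes. Neither issue arises here, because we never count cycles.

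Regeneration by splitting is due to Athreya and Ney (1978) and Nummelin (1978). For continuous time, see Sigman (1990) and Glynn (2011). Qu and Glynn (2026) show that Harris recurrence alone does not imply wide-sense regeneration. Among quantitative regenerative results, Łatuszyński et al. (2013) bound the mean-square error in discrete time. Löcherbach and Loukianova (2009) obtain continuous-time deviation bounds for bounded functions whose expected reward before regeneration is bounded uniformly in the starting state. Both papers decompose the path into cycles.

The two devices we use are classical. Comparing a path with a random shift of another is shift-coupling (Aldous and Thorisson 1993), which Roberts and Rosenthal (1997) applied to time-averaged laws of Markov chains. Aldous et al. (1997) relate bounded discrepancy of expected occupation times to stopping rules that forget the initial state. Our bias estimate is a version of these ideas for unbounded rewards. Our expansion of the square is the second-order case of Kac's moment formula (see Fitzsimmons and Pitman 1999). The principle that weak dependence of expected rewards on the starting state controls fluctuations also underlies the martingale arguments of Glynn and Ormoneit (2002) and Redig and Völlering (2010). Our contribution is to show that these two devices suffice for (1).

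## 3. Problem Formulation

Let $\mathcal S$ be a Polish space. For each $\theta\in\Theta$, let $X=(X_t)_{t\ge0}$ be a time-homogeneous strong Markov process on $\mathcal S$ whose paths are right-continuous with left limits. Write $P_{\theta,x}$ and $P_{\theta,\nu}$ for its law when started from a state $x$ or a distribution $\nu$. The law $P_\theta$ has an arbitrary initial distribution and depends measurably on $\theta$. For a measurable, possibly unbounded $h:\mathcal S\to\mathbb R$, put

$$
f(X_{0:t})=\frac1t\int_0^t h(X_s)\,ds .
$$

**Assumption 1.** For each $\theta$, the process is positive Harris recurrent, and so has a stationary distribution $\pi_\theta$. There are a set $C_\theta$ that is reached almost surely from every state, constants $\epsilon_\theta,\zeta_\theta>0$, and a probability measure $\varphi_\theta$ such that

$$
P_{\theta,x}(X_{\zeta_\theta}\in\cdot)\ge\epsilon_\theta\varphi_\theta(\cdot),\qquad x\in C_\theta .
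$$

Moreover, $\zeta:=\inf_\theta\zeta_\theta>0$.

The moment hypotheses of Mittal et al. are stated through the splitting construction, which we recall. For $x\in C_\theta$, write

$$
P_{\theta,x}(X_{\zeta_\theta}\in\cdot)=\epsilon_\theta\varphi_\theta(\cdot)+(1-\epsilon_\theta)R_\theta(x,\cdot).
$$

Run the process until the time $\sigma$ at which it enters $C_\theta$. (As in the original construction, it is understood that $X_\sigma\in C_\theta$.) Toss an independent coin with heads probability $\epsilon_\theta$. Draw $X_{\sigma+\zeta_\theta}$ from $\varphi_\theta$ on heads and from $R_\theta(X_\sigma,\cdot)$ on tails. Fill in the intervening path from its conditional law given the endpoints, and repeat the procedure from $X_{\sigma+\zeta_\theta}$. Each endpoint has the correct conditional law, so the law of $X$ is unchanged.

The *first regeneration time* $T$, denoted $T_\theta(0)$ by Mittal et al., is the time $\sigma+\zeta_\theta$ belonging to the first head. Its value is fixed as soon as that head appears. Only afterwards is $X_T$ drawn from $\varphi_\theta$ and the process restarted, both with fresh randomness. Hence, for every initial distribution,

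$$
T\ge\zeta,\qquad\text{and given }T,\text{ the path }(X_{T+s})_{s\ge0}\text{ has law }P_{\theta,\varphi_\theta}. \tag{2}
$$

This is all we use from the construction.

**Assumption 2.** The following constants are finite:

$$
M:=\sup_{\theta,x}\mathbb E_{\theta,x}T,\qquad K:=\sup_{\theta,x}\mathbb E_{\theta,x}\int_0^T|h(X_s)|\,ds .
$$

We set $L:=K/\zeta$ and note that $M\ge\zeta$.

**Assumption 3.** The true path has law $\int P_\theta\,\mu(d\theta)$. The path $\widehat X$ generated by the sequence model has law $\int P_\theta\,\widehat\mu(d\theta)$.

Each of these conditions is a hypothesis of the original theorem. Our Assumption 1 is their Assumption 1 together with the condition $\inf_\theta\zeta_\theta>0$ from their Assumption 3. Our Assumption 2 consists of the last conditions in their Assumptions 2 and 5(1). Our Assumption 3 is their Assumption 4.

## 4. Theoretical Insights

We first state the ergodic estimate. It also shows that the long-run average $f(\theta)$ exists.

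**Lemma 1.** *Under Assumptions 1 and 2, $\pi_\theta(|h|)\le L$ for every $\theta$. For every initial distribution $\nu$ and every $t\ge\zeta$,*

$$
\mathbb E_{\theta,\nu}\Big[\big(f(X_{0:t})-\pi_\theta(h)\big)^2\Big]\le\frac{36L^2M}{t}. \tag{3}
$$

*Moreover, $f(\theta):=\lim_{t\to\infty}f(X_{0:t})$ exists almost surely and equals $\pi_\theta(h)$.*

In particular, $\Delta:=\sup_{\theta,\theta'}|f(\theta)-f(\theta')|$ is at most $2L$. To describe short horizons, let

$$
B:=\sup_{0<t<\zeta}\sqrt t\;\mathbb E|f(\widehat X_{0:t})|\in[0,\infty].
$$

**Theorem 1.** *Suppose Assumptions 1–3 hold, and let $\theta\sim\mu$. For all $t>0$,*

$$
W\big(f(\widehat X_{0:t}),f(\theta)\big)\le
\underbrace{\frac{\Delta}{\sqrt2}\sqrt{\mathrm{KL}(\mu\|\widehat\mu)}}_{\text{learning}}
+\underbrace{\frac{6L\sqrt M}{\sqrt t}}_{\text{finite horizon}}
+\underbrace{1(t<\zeta)\,\mathbb E|f(\widehat X_{0:t})|}_{\text{start-up}} . \tag{4}
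$$

*Consequently:*

*(a) For any $t_0>0$, inequality (1) holds for all $t\ge t_0$ with $c_1=\Delta/\sqrt2$ and $c_2=6L\sqrt M+K/\sqrt{t_0}$.*

*(b) If $B<\infty$, inequality (1) holds for all $t>0$ with $c_1=\Delta/\sqrt2$ and $c_2=6L\sqrt M+B$.*

*(c) If $B=\infty$, no finite constants make (1) true for all $t>0$.*

Parts (b) and (c) show that Theorem 1 contains every true instance of the original statement. The condition $B<\infty$ is mild. It holds whenever $\sup_{s<\zeta}\mathbb E|h(\widehat X_s)|<\infty$, and in particular for bounded $h$. It does not, however, follow from the original assumptions.

**Proposition 1.** *There is an example that satisfies Assumptions 1–5 of Mittal et al. (2025), has $\widehat\mu=\mu$ and a fixed initial state, and satisfies*

$$
W\big(f(\widehat X_{0:t}),f(\theta)\big)\ge 4e^{-1}t^{-3/4}-4,\qquad 0<t\le1 .
$$

The discrepancy enters the original proof where a term of order $1/t$ is absorbed into $c_2/\sqrt t$. That step requires $t$ to be bounded away from zero, which is the range covered by part (a).

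## 5. Conclusion

The guarantee of Mittal et al. follows from one regeneration and two first-moment bounds. The proof is short because their hypotheses make these bounds uniform in the starting state. The bias estimate is then uniform as well, so it can be applied from the current state at every time along the path. Weakening this uniformity, as would be needed for queues with infinite buffers, goes beyond both the original theorem and ours.

## References

Aldous D, Lovász L, Winkler P (1997) Mixing times for uniformly ergodic Markov chains. *Stochastic Process. Appl.* 71:165–185.

Aldous D, Thorisson H (1993) Shift-coupling. *Stochastic Process. Appl.* 44:1–14.

Athreya KB, Ney P (1978) A new approach to the limit theory of recurrent Markov chains. *Trans. Amer. Math. Soc.* 245:493–501.

Fitzsimmons PJ, Pitman J (1999) Kac's moment formula and the Feynman–Kac formula for additive functionals of a Markov process. *Stochastic Process. Appl.* 79:117–134.

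Glynn PW (2011) Wide-sense regeneration for Harris recurrent Markov processes: An open problem. *Queueing Systems* 68:305–311.

Glynn PW, Ormoneit D (2002) Hoeffding's inequality for uniformly ergodic Markov chains. *Statist. Probab. Lett.* 56:143–146.

Łatuszyński K, Miasojedow B, Niemiro W (2013) Nonasymptotic bounds on the estimation error of MCMC algorithms. *Bernoulli* 19:2033–2066.

Löcherbach E, Loukianova D (2009) Deviation inequalities for centered additive functionals of recurrent Harris processes having general state space. arXiv:0903.2408.

Mittal D, Zheng S, Dong J, Namkoong H (2025) Data-driven stochastic modeling using autoregressive sequence models: Translating event tables to queueing dynamics. arXiv:2509.05839.

Nummelin E (1978) A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43:309–318.

Qu Y, Glynn P (2026) A Harris recurrent continuous-time Markov process without wide-sense regenerative structure. arXiv:2608.15344.

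Redig F, Völlering F (2010) Concentration of additive functionals for Markov processes and applications to interacting particle systems. arXiv:1003.0006.

Roberts GO, Rosenthal JS (1997) Shift-coupling and convergence rates of ergodic averages. *Stochastic Models* 13:147–165.

Sigman K (1990) One-dependent regenerative processes and queues in continuous time. *Math. Oper. Res.* 15:175–189.

## Appendix A. Proofs for Section 4

### A.1. Proof of Lemma 1

Fix $\theta$ and omit it from the notation.

**Reward on an interval.** Since $T\ge\zeta$, we have $\mathbb E_x\int_0^\zeta|h(X_s)|\,ds\le L\zeta$ for every $x$. Integrating against $\pi$ gives $\pi(|h|)\le L$. An interval of length $r\ge\zeta$ is covered by at most $2r/\zeta$ intervals of length $\zeta$. The Markov property at their left endpoints gives, for every $\nu$,

$$
\mathbb E_\nu\int_a^{a+r}|h(X_s)|\,ds\le2Lr,\qquad a\ge0,\ r\ge\zeta. \tag{5}
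$$

**Bias.** Let $Y_s=X_{T+s}$. For every $t\ge0$, cancelling the stretch common to the two paths gives

$$
\int_0^t h(X_s)\,ds-\int_0^t h(Y_s)\,ds=\int_0^{T\wedge t}h(X_s)\,ds-\int_{(t-T)^+}^{t}h(Y_s)\,ds .
$$

The first integral on the right has expected absolute value at most $L\zeta\le LM$. The second runs over an interval of length at most $T$. By (2) and (5), its expected absolute value given $T$ is at most $2LT$. Since $Y$ has law $P_\varphi$, it follows that for every $\nu$,

$$
\Big|\mathbb E_\nu\int_0^t h(X_s)\,ds-\mathbb E_\varphi\int_0^t h(X_s)\,ds\Big|\le3LM .
$$

Apply this with $\nu=\delta_x$ and with $\nu=\pi$, for which the first expectation is $t\pi(h)$. Writing $g=h-\pi(h)$ and $u_t(x)=\mathbb E_x\int_0^t g(X_s)\,ds$, we obtain

$$
|u_t(x)|\le6LM\qquad\text{for all }x\in\mathcal S,\ t\ge0. \tag{6}
$$

**Mean square.** Let $t\ge\zeta$. By (5), $\mathbb E_\nu\int_0^t|g(X_s)|\,ds\le3Lt$ for every $\nu$. Therefore

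$$
\begin{aligned}
\mathbb E_\nu\Big[\Big(\int_0^t g(X_s)\,ds\Big)^2\Big]
&=2\,\mathbb E_\nu\int_0^t g(X_s)\int_s^t g(X_r)\,dr\,ds\\
&\overset{(i)}{=}2\,\mathbb E_\nu\int_0^t g(X_s)\,u_{t-s}(X_s)\,ds\\
&\overset{(ii)}{\le}2\cdot6LM\cdot3Lt=36L^2Mt .
\end{aligned}
$$

Here (i) is the Markov property at time $s$, and (ii) uses (6). Fubini's theorem applies because the same computation with $|g|$ in place of $g$ gives at most $2(3Lt)^2$. Dividing by $t^2$ proves (3).

**Almost sure limit.** The estimates above also hold for $h^+$ and $h^-$, so we may assume $h\ge0$. The bounds (3) are summable along $t_n=n^2\zeta$, so $f(X_{0:t_n})\to\pi(h)$ almost surely. Since $\int_0^t h(X_s)\,ds$ is nondecreasing in $t$ and $t_{n+1}/t_n\to1$, the same limit holds as $t\to\infty$. ∎

### A.2. Proof of Theorem 1

By (3), $f(\theta)=\lim_n\mathbb E_{P_\theta}f(X_{0:n})$, so $f(\theta)$ is measurable in $\theta$. Draw $\widehat\theta\sim\widehat\mu$, and then $\widehat X\sim P_{\widehat\theta}$. The triangle inequality gives

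$$
W\big(f(\widehat X_{0:t}),f(\theta)\big)\le W\big(f(\widehat\theta),f(\theta)\big)+\mathbb E\big|f(\widehat X_{0:t})-f(\widehat\theta)\big| .
$$

The distribution functions of $f(\widehat\theta)$ and $f(\theta)$ agree outside an interval of length $\Delta$. By Pinsker's inequality they differ by at most $\sqrt{\mathrm{KL}(\mu\|\widehat\mu)/2}$. The first term is therefore at most $\Delta\sqrt{\mathrm{KL}(\mu\|\widehat\mu)/2}$.

For $t\ge\zeta$, the second term is at most $6L\sqrt{M/t}$, by (3) and Cauchy–Schwarz. For $t<\zeta$, it is at most $\mathbb E|f(\widehat X_{0:t})|+L$, and $L\le L\sqrt{M/t}$ because $M\ge\zeta$. This proves (4).

Part (a) follows because $\mathbb E|f(\widehat X_{0:t})|\le K/t\le K/\sqrt{t_0t}$ for $t_0\le t<\zeta$. Part (b) follows from the definition of $B$. For (c), the bound $|f(\theta)|\le L$ gives

$$
\mathbb E|f(\widehat X_{0:t})|\le L+W\big(f(\widehat X_{0:t}),f(\theta)\big).
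$$

If (1) holds for all $t>0$, then $B\le\sqrt\zeta\,\big(L+c_1\sqrt{\mathrm{KL}(\mu\|\widehat\mu)}\big)+c_2<\infty$. ∎

### A.3. Proof of Proposition 1

Let $\Theta$ be a single point, so that the original mixture, separability, and bounded-range conditions hold trivially. Let $X$ be the age process of a unit-rate Poisson process, started at $0$. It grows at unit speed on $\mathcal S=[0,\infty)$ and returns to $0$ at each Poisson point. This process is strong Markov and positive Harris recurrent, with $\pi(dx)=e^{-x}dx$. Take

$$
h(x)=x^{-3/4}\ \text{ for }0<x\le1,\qquad h(x)=0\ \text{ otherwise}.
$$

Then $\int_0^\infty h(x)\,dx=4$ and $f(\theta)=\pi(h)\le4$.

**The assumptions hold.** For every $x$,

$$
P_x(X_1\in\cdot)=(1-e^{-1})\,\pi(\,\cdot\mid[0,1))+e^{-1}\delta_{x+1}.
$$

This is the required minorization, with $C=\mathcal S$, $\zeta=1$, and $\epsilon=1-e^{-1}$. Coins are tossed at integer times, and a toss shows heads exactly when the following unit interval contains a Poisson point. The initial segment and each later cycle therefore have geometric length, whatever the starting state. Each contains $J$ Poisson points, where $J$ is Poisson(1) conditioned to be positive. The integral of $h$ over such a segment is at most $4(J+1)$. All the original moment conditions follow.

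**The bound fails.** Let $0<t\le1$. With probability $e^{-t}\ge e^{-1}$ there is no Poisson point in $[0,t]$, and then

$$
f(X_{0:t})=\frac1t\int_0^t s^{-3/4}\,ds=4t^{-3/4}.
$$

Since $h\ge0$ and $\widehat X$ has the same law as $X$,

$$
W\big(f(\widehat X_{0:t}),f(\theta)\big)\ge\mathbb E f(X_{0:t})-f(\theta)\ge4e^{-1}t^{-3/4}-4 . \qquad ∎
$$
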